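# Spectral gaps and symmetries of weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ be the Laplacian eigenvalues of a finite connected weighted graph, and suppose that $\lambda_k\ge 7\lambda_{k-1}$ for some $k\ge2$. It is shown that the automorphisms then permute an orthonormal basis of the space spanned by the first $k$ eigenvectors. If the graph is vertex-transitive, its vertices fall into exactly $k$ blocks of imprimitivity. These are well separated in the optimal Euclidean representation and form the unique minimal weighted $k$-cut. For a Cayley graph such a gap therefore forces a subgroup of index $k$. The number 7 cannot be replaced by any number below 4. For a Cayley graph of an arbitrary countable group, the spectral mass below a gap of ratio at least 12 is either zero or the reciprocal of the order of a finite subgroup.

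## 1. Basic notions

Let $G=(V,W)$ be a weighted graph on $V=\{1,\dots,n\}$, with edge weights $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, and vertex weights $s_i>0$. Let $D$ and $S$ be the diagonal matrices of the degrees $\sum_jw_{ij}$ and of the vertex weights. The *Laplacian* of $G$ is $C=D-W$, and its *weighted Laplacian* is $C_S=S^{-1/2}CS^{-1/2}$. The usual choices are $S=I$ and $S=D$. The eigenvalues of $C_S$ are denoted by
$$0=\lambda_0\le\lambda_1\le\dots\le\lambda_{n-1}.$$

Throughout, $2\le k\le n-1$. When $\lambda_{k-1}<\lambda_k$, we write $F_k$ for the subspace spanned by the eigenvectors of $\lambda_0,\dots,\lambda_{k-1}$, and $E$ for the orthogonal projection onto it. For $S=I$, take orthonormal eigenvectors of $\lambda_1,\dots,\lambda_{k-1}$ orthogonal to the constants. Their $i$th coordinates form the *optimal representative* $x_i^*\in R^{k-1}$ of the vertex $i$.

An *automorphism* of $G$ is a permutation of $V$ preserving $W$ and $S$. We identify it with its permutation matrix. The graph is *vertex-transitive* if its automorphism group is transitive on $V$. The vertex weights are then equal, and we take $S=I$.

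Bolla and Tusnády [3] asked whether a gap between $\lambda_{k-1}$ and $\lambda_k$, with no partition given in advance, produces $k$ clusters. They settled the case $k=2$ by applying a Lipschitz function to the representatives; see [4] for a version with $2^{k-1}$ clusters. The higher-order Cheeger inequalities [10, 11, 13] provide $k$ sets with small boundary. Sets that are also well connected inside are obtained in [15, 17]. The spectral hypothesis used in [15] for exactly $k$ such sets is $\lambda_k\ge ck^2\sqrt{\lambda_{k-1}}$, with $S=D$.

All these conclusions are approximate. But if a gap really determines $k$ clusters, then every symmetry of the graph must permute them, and this is an exact algebraic condition on $F_k$. We prove that it holds as soon as $\lambda_k/\lambda_{k-1}\ge7$, whatever $k$, $n$ and the weights are. For vertex-transitive graphs we also identify the optimal partition. The method is to maximize the ratio over all weights with the given symmetries. At a maximum a Lipschitz map between two representations appears, and it forces the ratio to be less than 7.

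## 2. Invariant colorings

**Definition 2.1.** A family of $k$ disjoint nonempty sets $V_1,\dots,V_k\subset V$ is an *invariant partial coloring* if every automorphism permutes its members. If $G$ is vertex-transitive, such a family is a partition into sets of equal size. It is then called a *block system*, or system of imprimitivity.

**Theorem 2.2.** *Let $G$ be a finite connected weighted graph with $\lambda_k\ge7\lambda_{k-1}$. There are an invariant partial coloring $V_1,\dots,V_k$ and an orthonormal basis $f_1,\dots,f_k$ of $F_k$ such that, for every automorphism $\sigma$,*
$$\sigma V_l=V_m\quad\Longrightarrow\quad\sigma f_l=f_m .$$

Thus $F_k$ is a permutation representation of the automorphism group. For instance, an automorphism of prime order greater than $k$ fixes each of the first $k$ eigenvectors. The theorem makes no claim about the boundaries of the sets $V_l$. For vertex-transitive graphs these are estimated in Section 3.

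**Example 2.3.** Let $G$ be the cycle of prime length $p\ge5$, and let $k=3$. Then
$$\frac{\lambda_3}{\lambda_2}=\frac{1-\cos(4\pi/p)}{1-\cos(2\pi/p)}=4\cos^2\frac\pi p .$$
A rotation acts on $F_3$ with order $p$, so it permutes no basis of $F_3$. There is no system of three blocks either. Hence 7 cannot be replaced by a number below 4 in Theorem 2.2 or in Theorem 3.2.

It is convenient to work in a slightly larger class of matrices. Let a finite group $\Gamma$ act on $V$. Denote by $\mathscr M(V,\Gamma)$ the set of symmetric positive semidefinite $V\times V$ matrices that commute with $\Gamma$ and have nonpositive off-diagonal entries. It contains $C_S$ whenever $\Gamma$ consists of automorphisms. For a member $H$ with eigenvalues $\lambda_0(H)\le\lambda_1(H)\le\dots$ and $\lambda_k(H)>0$, put
$$r(H):=\lambda_k(H)/\lambda_{k-1}(H)\in[1,\infty].$$
If $r(H)>1$, let $E(H)$ be the projection onto the span of the first $k$ eigenvectors of $H$.

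**Theorem 2.4.** *If the function $r$ has a local maximum on $\mathscr M(V,\Gamma)$ at $H$, then $r(H)<7$ or $r(H)=\infty$.*

So a finite ratio of at least 7 can always be increased by a small change that keeps all the symmetries. The proofs are given in Section 4.

## 3. Optimal classifications of transitive graphs

In this section $S=I$. We use the following quantities from [3].

**Definition 3.1.** Let $P_k=(V_1,\dots,V_k)$ be a partition of $V$ into nonempty sets. Its *weighted volume* is
$$u(P_k):=\sum_{l=1}^k\frac1{|V_l|}\sum_{i\in V_l}\sum_{j\notin V_l}w_{ij}.$$
The *minimal weighted $k$-cut* $\nu_k$ is the minimum of $u(P_k)$. The *$k$-variance* $S_k^2(P_k,X^*)$ is the sum of the squared distances of the $x_i^*$ from the means of their parts. Finally, $\varrho(P_k)$ is the least of the eigenvalues $\lambda_1$ of the $k$ induced subgraphs.

Bolla [2] proved that $\lambda_1+\dots+\lambda_{k-1}\le\nu_k$, with a reverse estimate when the representatives are assumed to be well separated. In case (i) of [3] it is assumed that $C$ is a small perturbation of the Laplacian of a graph with $k$ well-connected components. For vertex-transitive graphs, properties of both kinds follow from the gap alone.

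For a block system, the total weight of the edges joining a vertex to the other blocks is the same at every vertex. We call it the *outer degree* and denote it by $\varphi$.

**Theorem 3.2.** *Let $G$ be finite, connected and vertex-transitive, with $\lambda_k\ge7\lambda_{k-1}$. Put $\Sigma:=\lambda_1+\dots+\lambda_{k-1}$. Then $G$ has a block system $P_k$ with exactly $k$ blocks and the following properties.*

(a) *$\varphi\le1.3\,\lambda_{k-1}$ and $\varrho(P_k)\ge\lambda_k-2.6\,\lambda_{k-1}$.*

(b) *$P_k$ is the only $k$-partition of weighted volume $\nu_k$, and*
$$\Sigma\le\nu_k\le\frac{\Sigma}{1-2.6\,\lambda_{k-1}/\lambda_k}.$$

(c) *The angle between the vectors $(n^{-1/2},x_i^*)$ and $(n^{-1/2},x_j^*)$ is less than $38^\circ$ if $i$ and $j$ lie in the same block, and greater than $52^\circ$ otherwise.*

(d) *$S_k^2(P_k,X^*)\le\dfrac4k\left(\dfrac{\Sigma}{\lambda_k}\right)^2$.*

By (b) and (c), the exact optimum is found by comparing the angles with $45^\circ$. The estimate (b) is linear in the eigenvalues, whereas Cheeger inequalities lose a square root. The bound conjectured in [3] for general graphs is $(k-1)\Sigma/\lambda_k$, and (d) is of second order in the same ratio.

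The theorem has an elementary converse, since any system of $k$ blocks gives $\lambda_{k-1}\le2\varphi$ and $\lambda_k\ge\varrho(P_k)$. Up to constants, it therefore describes all the wide gaps of vertex-transitive graphs.

The closest earlier result known to us is due to Mimura [14]. He obtains a system of $k$ blocks when the $(k+1)$-way isoperimetric constant exceeds the $k$-way one by a factor of order $k$. To deduce that hypothesis from the spectrum, even by the sharp inequality of [13], one needs $\lambda_k\ge ck\sqrt{\lambda_{k-1}\log k}$ when the degrees are 1. No fixed ratio implies this, even for fixed $k$.

The *Cayley graph* of a group $\Gamma$, with a weight function $\mu(g)=\mu(g^{-1})\ge0$ vanishing at the identity, has the edge weights $w_{gh}=\mu(g^{-1}h)$.

**Corollary 3.3.** *Let $G$ be finite, connected and vertex-transitive.*

(a) *The indices $k\ge2$ with $\lambda_k\ge7\lambda_{k-1}$ divide $n$, and each of them divides the larger ones. The corresponding block systems are nested.*

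(b) *If the automorphism group is primitive on the vertices, or transitive on the edges, then $\lambda_k<7\lambda_{k-1}$ for every $k\ge2$.*

(c) *If $G$ is a Cayley graph of $\Gamma$ and $\lambda_k\ge7\lambda_{k-1}$, then $\Gamma$ has a subgroup $\Gamma_0$ of index $k$ with $\sum_{g\notin\Gamma_0}\mu(g)\le1.3\,\lambda_{k-1}$.*

## 4. Proofs of the theorems

The first lemma is the optimality condition for the ratio. Conditions of this type are known for Riemannian metrics, including for eigenvalue ratios [6], and for the first positive eigenvalue of a graph [18].

For a weighted graph put $a_{ij}:=w_{ij}/s_i$ and
$$(Lf)_i:=\sum_ja_{ij}(f_i-f_j).$$
The operator $L$ is similar to $C_S$ and self-adjoint with respect to the weights $s_i$. It acts coordinatewise on vector- and matrix-valued functions.

**Lemma 4.1.** *Suppose that the ratio has a local maximum on $\mathscr M(V,\Gamma)$ at $H$, with value $r\in(1,\infty)$. Then there is a weighted graph whose operator $L$ has no eigenvalue in $(1,r)$, together with two Euclidean representations $(x_i)$ and $(y_i)$ of its vertices, such that*
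$$Lx=x,\qquad Ly=ry,\qquad\|x_i\|^2=1,\qquad\|y_i\|^2=1/r,\tag{4.1}$$
$$\|y_i-y_j\|\le\|x_i-x_j\|\quad\text{for all }i,j,\text{ with equality if }w_{ij}>0.\tag{4.2}$$

**Proof.** Scale $H$ so that $\lambda_{k-1}(H)=1$. On each irreducible diagonal block of $H$ take the positive unit eigenvector of the least eigenvalue. Together these form a $\Gamma$-invariant vector $\psi>0$ with $H\psi\ge0$. Put
$$s_i=\psi_i^2,\qquad w_{ij}=-H_{ij}\psi_i\psi_j\quad(i\ne j),\qquad q_i=\psi_i(H\psi)_i\ge0 .$$
Then $H=S^{-1/2}(C+\operatorname{diag}q)S^{-1/2}$.

Call a triple $(\xi,\eta,\zeta)$ with entries in $[-1,1]$ *admissible* if $\xi_{ij}=\xi_{ji}$, if $\xi_{ij}\ge0$ whenever $w_{ij}=0$, and if $\zeta_i\ge0$ whenever $q_i=0$. Replace $(w,s,q)$ by $(w+t\xi,s+t\eta,q+t\zeta)$. If the triple is admissible and $\Gamma$-invariant, the resulting matrix lies in $\mathscr M(V,\Gamma)$ for small $t\ge0$.

Consider all pairs of Euclidean representations $x,y$ such that
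$$(C+\operatorname{diag}q)x=Sx,\qquad(C+\operatorname{diag}q)y=rSy,\qquad\sum_is_i\|x_i\|^2=r\sum_is_i\|y_i\|^2=1 .$$
Their pairs of Gram matrices form a compact convex $\Gamma$-invariant set. Its extreme points come from one-dimensional representations. Put
$$\Phi:=\sum_{i<j}\xi_{ij}\big(\|y_i-y_j\|^2-\|x_i-x_j\|^2\big)+\sum_i\eta_i\big(\|x_i\|^2-r\|y_i\|^2\big)+\sum_i\zeta_i\big(\|y_i\|^2-\|x_i\|^2\big).$$
This is bilinear in the triple and the pair of Gram matrices.

The eigenvalue $\lambda_{k-1}$ is the last of those equal to 1, and $\lambda_k$ is the first of those equal to $r$. By first-order perturbation theory, the right derivative of $\log(\lambda_k/\lambda_{k-1})$ at $t=0$ is therefore $\min_{x,y}\Phi$. It is nonpositive for every invariant admissible triple. By the minimax theorem, one pair $x,y$ gives $\Phi\le0$ for all these triples. After averaging its Gram matrices over $\Gamma$, it gives $\Phi\le0$ for every admissible triple.

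Varying $\xi$ yields (4.2). Varying $\eta$ yields $\|x_i\|^2=r\|y_i\|^2$. Varying $\zeta$ yields $\|x_i\|=\|y_i\|$, and hence $x_i=y_i=0$, wherever $q_i>0$. Thus $Lx=x$ and $Ly=ry$. It follows that
$$(L\|x\|^2)_i=2\|x_i\|^2-\sum_ja_{ij}\|x_i-x_j\|^2=2r\|y_i\|^2-\sum_ja_{ij}\|y_i-y_j\|^2=(L\|y\|^2)_i .$$
Since $\|x\|^2=r\|y\|^2$ and $r\ne1$, both sides vanish. So $\|x_i\|$ is constant on each connected component.

Restrict everything to a component where $x\ne0$, and multiply $x$ and $y$ by a common factor so that $\|x_i\|=1$. On this component $q=0$. The eigenvalues of its operator $L$ are therefore eigenvalues of $H$, and they avoid $(1,r)$. □

The next proof uses products of eigenfunctions as test functions. This device comes from Payne, Pólya and Weinberger [16] and, for homogeneous manifolds, from Li [12]. On a graph it leaves an error term caused by the long edges, and (4.2) controls that term.

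**Lemma 4.2.** *If $L$ has no eigenvalue in $(1,r)$, and (4.1) and (4.2) hold, then $r<7$.*

**Proof.** Suppose that $r\ge7$. Put $A_i:=x_ix_i^{\rm T}$, and use the trace inner product on matrices. The operator $(L-1)(L-r)$ is positive semidefinite. Applying this to each entry of $A$ and summing, we find a vertex $i$ with
$$\|(LA)_i\|^2-(1+r)\langle A_i,(LA)_i\rangle+r\ge0.\tag{4.3}$$

Fix this $i$, and write $a_j=a_{ij}$. All sums below run over the neighbors $j$ of $i$. Put
$$u_j:=\tfrac12\|x_j-x_i\|^2=\tfrac12\|y_j-y_i\|^2\le2/r .$$
By (4.1) we have the orthogonal decompositions
$$x_j-x_i=-u_jx_i+t_j,\qquad y_j-y_i=-ru_jy_i+t_j',$$
where $\|t_j\|^2=2u_j-u_j^2$ and $\|t_j'\|^2=2u_j-ru_j^2$. The eigenvalue equations give
$$\sum a_ju_j=1,\qquad\sum a_jt_j=0,\qquad\sum a_jt'_j=0.$$
Define
$$\delta:=\sum a_ju_j^2\le\frac2r,\qquad v:=\sum a_ju_jt_j,\qquad v':=\sum a_ju_jt_j',\qquad N:=\sum a_jt_jt_j^{\rm T}.$$

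Expanding $x_jx_j^{\rm T}$, we obtain
$$(LA)_i=(2-\delta)x_ix_i^{\rm T}+x_iv^{\rm T}+vx_i^{\rm T}-N .$$
The four terms are pairwise orthogonal. The matrix $N$ is positive semidefinite with trace $2-\delta$, so $\|N\|\le2-\delta$. Put $\gamma:=\|v\|^2-\delta(2-\delta)$. Then
$$\|(LA)_i\|^2\le2(2-\delta)^2+2\|v\|^2=4(2-\delta)+2\gamma,\qquad\langle A_i,(LA)_i\rangle=2-\delta .$$
Thus (4.3) implies
$$r-6\le(r-3)\delta+2\gamma.\tag{4.4}$$
The Cauchy–Schwarz inequality gives $\gamma\le0$ and $\|v'\|^2\le\delta(2-r\delta)$. As $\delta\le2/r$, (4.4) already shows that $r<8$.

For any two neighbors $j,l$ of $i$, condition (4.2) gives
$$\langle x_j-x_i,x_l-x_i\rangle\le\langle y_j-y_i,y_l-y_i\rangle .$$
The numbers $c_j:=a_j(2/r-u_j)$ are nonnegative, so $\|\sum c_j(x_j-x_i)\|^2\le\|\sum c_j(y_j-y_i)\|^2$. In our notation this reads
$$(2/r-\delta)^2+\|v\|^2\le r(2/r-\delta)^2+\|v'\|^2 .$$
Consequently
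$$\gamma\le(r-1)\big[(2/r-\delta)^2-\delta^2\big]=-\frac{4(r-1)}r\Big(\delta-\frac1r\Big).\tag{4.5}$$

If $\delta\le1/r$, the right side of (4.4) is at most $(r-3)/r$, because $\gamma\le0$. If $\delta>1/r$, the same bound follows from (4.5), because $r-3<5<8(r-1)/r$. Hence $r-6<1$, a contradiction. □

**Proof of Theorem 2.4.** If $1<r(H)<\infty$, combine Lemmas 4.1 and 4.2. □

To apply Theorem 2.4 we must allow some weights to tend to infinity. By a *nonnegative projection* we mean an orthogonal projection matrix with nonnegative entries.

**Lemma 4.3.** (a) *A nonnegative projection of rank $m$ equals $UU^{\rm T}$, where the $m$ columns of $U$ are nonnegative unit vectors with disjoint supports. If the projection commutes with $\Gamma$, then $\Gamma$ permutes these columns.*

(b) *Let $H_j\in\mathscr M(V,\Gamma)$ satisfy $\lambda_k(H_j)=1$ and $r(H_j)\to R\in(1,\infty]$. After passing to a subsequence, there are a matrix $U$ as in* (a), *whose set $V'$ of columns is permuted by $\Gamma$, and a matrix $H'\in\mathscr M(V',\Gamma)$, such that $k<|V'|\le n$ and*
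$$r(H')=R,\qquad E(H_j)\to UE(H')U^{\rm T}.$$
*If $|V'|=n$, we may take $U=I$, and then $H_j\to H'$. If $\Gamma$ is transitive on $V$, it is transitive on $V'$.*

**Proof.** (a) By the Perron–Frobenius theorem, each nonzero irreducible diagonal block has 1 as a simple eigenvalue, with a unique positive unit eigenvector. Its other eigenvalues are 0. Take these eigenvectors as the columns of $U$.

(b) We may assume that orthonormal eigenbases of the $H_j$ converge to a basis $v_0,\dots,v_{n-1}$, and that $\lambda_l(H_j)\to\mu_l\in[0,\infty]$. Let $m>k$ be the number of finite limits. For $t>0$ the matrices $e^{-tH_j}$ have nonnegative entries and converge to
$$T_t:=\sum_{l<m}e^{-t\mu_l}v_lv_l^{\rm T}.$$
Letting $t\to0$ shows that $T_0$ is a nonnegative projection commuting with $\Gamma$. Write $T_0=UU^{\rm T}$ and put
$$H':=U^{\rm T}\Big(\sum_{l<m}\mu_lv_lv_l^{\rm T}\Big)U .$$
The matrix $e^{-tH'}=U^{\rm T}T_tU$ has nonnegative entries and commutes with $\Gamma$. Differentiating at $t=0$ gives $H'\in\mathscr M(V',\Gamma)$. The eigenvalues of $H'$ are $\mu_0,\dots,\mu_{m-1}$, with eigenvectors $U^{\rm T}v_l$. The remaining assertions follow. □

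For a partition $P_k$, let $\Pi$ denote the projection onto the vectors that are constant on its parts. Then $u(P_k)=\operatorname{tr}\Pi C$. If $\Gamma$ is transitive, Lemma 4.3(a) shows that the nonnegative projections of rank $k$ commuting with $\Gamma$ are exactly those of the $\Gamma$-invariant systems of $k$ blocks.

**Lemma 4.4.** *Let $\Gamma$ be a transitive group of automorphisms of a graph, not necessarily connected, with $\lambda_k\ge7\lambda_{k-1}$ and $\lambda_k>0$. Take a $\Gamma$-invariant system of $k$ blocks, with projection $\Pi$ and outer degree $\varphi$. Put $h:=1-\operatorname{tr}(\Pi E)/k$. Then either $h>1/4$, or*
$$\varphi\le1.3\,\lambda_{k-1},\qquad h\le\frac{\varphi^2}{\varphi^2+(\lambda_k-\varphi)^2}<\frac1{20}.\tag{4.6}$$
*In either case, with $\Sigma=\lambda_1+\dots+\lambda_{k-1}$,*
$$\varphi\le\Sigma/k+2\varphi^2/\lambda_k.\tag{4.7}$$

**Proof.** Let $f$ be the indicator vector of a block, normalized to length 1. Let $X$ be a random eigenvalue of $C$, each chosen with probability equal to the squared length of the corresponding component of $f$. By transitivity its distribution does not depend on the block. Hence $h=\mathbb P(X\ge\lambda_k)$.

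Let $W^{\rm out}$ be the weight matrix of the edges between different blocks. Its row sums are $\varphi$, so its operator norm is $\varphi$. We have $Cf=\varphi f-W^{\rm out}f$, and the two terms have disjoint supports. Therefore
$$\mathbb EX=\varphi,\qquad\operatorname{Var}X\le\varphi^2 .$$

If $\lambda_{k-1}\le\ell\le\lambda_k/7$, then $(X-\ell)(X-7\ell)\ge0$. Taking expectations gives
$$2\varphi^2-8\ell\varphi+7\ell^2\ge0 .$$
For $\ell>0$ this fails whenever $1.3\,\ell\le\varphi\le2.7\,\ell$. Letting $\ell$ vary, we conclude that $\varphi\le1.3\,\lambda_{k-1}$ or $\varphi>2.7\,\lambda_k/7$.

In the first case, the one-sided Chebyshev inequality gives the bound on $h$ in (4.6). That bound is at most $1.3^2/(1.3^2+5.7^2)<1/20$. In the second case, the same inequality gives
$$1-h=\mathbb P(X\le\lambda_k/7)\le\frac{\varphi^2}{\varphi^2+(\varphi-\lambda_k/7)^2}\le\frac{2.7^2}{2.7^2+1.7^2}<\frac34 .$$

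Finally, the values $X\le\lambda_{k-1}$ contribute $\operatorname{tr}(\Pi CE)/k\le\Sigma/k$ to $\mathbb EX$. The other values contribute at most $\mathbb EX^2/\lambda_k\le2\varphi^2/\lambda_k$. This proves (4.7). □

**Lemma 4.5.** *Let $H\in\mathscr M(V,\Gamma)$ and $r(H)\ge7$. There is a nonnegative projection $\Pi$ of rank $k$, commuting with $\Gamma$, such that*
$$\operatorname{tr}\sigma\Pi=\operatorname{tr}\sigma E(H)\qquad(\sigma\in\Gamma).\tag{4.8}$$
*If $\Gamma$ is transitive, $\Pi$ can be chosen so that also*
$$\operatorname{tr}\Pi E(H)>3k/4.\tag{4.9}$$

**Proof.** Call a matrix with $r(H)\ge7$ *good* if the conclusion holds for it, and *bad* otherwise. We first record two facts.

First, both sides of (4.8) are characters of $\Gamma$ of degree $k$, and there are only finitely many of these. A convergent sequence of such characters is therefore eventually constant.

Second, suppose that $\Gamma$ is transitive. Then there are only finitely many candidates for $\Pi$. Moreover $H=C+\kappa I$ for a Laplacian $C$ and a number $\kappa\ge0$, and we have $r(C)\ge r(H)$ and $E(C)=E(H)$. By Lemma 4.4, the two sides of (4.9) are never equal.

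These facts show that the good matrices form a closed subset of $\{r\ge7\}$. The bad ones thus form a relatively open subset.

We now use induction on $|V|$. Suppose that $\mathscr M(V,\Gamma)$ contains bad matrices, and let $R\in[7,\infty]$ be the supremum of their ratios. Choose bad matrices $H_j$ with $\lambda_k(H_j)=1$ and $r(H_j)\to R$. Let $U$ and $H'$ be given by Lemma 4.3(b). We claim that $H'$ is good.

If $R=\infty$, then $E(H')=\lim_{t\to\infty}e^{-tH'}$ is itself a nonnegative projection, so $H'$ is good. If $|V'|<|V|$, then $H'$ is good by induction. In the remaining case $R<\infty$ and $H'\in\mathscr M(V,\Gamma)$. Were $H'$ bad, every nearby matrix of ratio at least 7 would be bad, and would have ratio at most $R=r(H')$. Then $H'$ would be a local maximum, contrary to Theorem 2.4. This proves the claim.

Let $\Pi'$ be the projection belonging to $H'$, and put $\Pi:=U\Pi'U^{\rm T}$. It is a nonnegative projection of rank $k$ commuting with $\Gamma$. Since $E(H_j)\to UE(H')U^{\rm T}$, it satisfies (4.8) for $H_j$ when $j$ is large. In the transitive case it satisfies (4.9) as well. So $H_j$ is good, a contradiction. □

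**Proof of Theorem 2.2.** Apply Lemma 4.5 to $C_S$ and the automorphism group. Write $\Pi=UU^{\rm T}$, and let $V_1,\dots,V_k$ be the supports of the columns of $U$. By (4.8), the orthogonal representations on the range of $\Pi$ and on $F_k$ have the same character. There is therefore an equivariant linear isometry from the first space onto the second. Take for $f_1,\dots,f_k$ the images of the columns of $U$. □

The last lemma is a special case of an optimality criterion of Boedihardjo, Deng and Strohmer [1]. We include a proof.

**Lemma 4.6.** *If a block system $P_k$ satisfies $\varrho(P_k)>2\varphi$, then every other $k$-partition has a larger weighted volume.*

**Proof.** Write $C=B+\varphi I-W^{\rm out}$, where $B$ is the Laplacian of the edges inside the blocks. Note that $u(P_k)=k\varphi$. Let $P_k'$ be another $k$-partition, with projection $\Pi'$, and put $\eta:=k-\operatorname{tr}\Pi\Pi'>0$. Since $B-\varrho(P_k)(I-\Pi)$ is positive semidefinite,
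$$u(P_k')\ge\varrho(P_k)\,\eta+k\varphi-\operatorname{tr}\Pi'W^{\rm out}.$$
It suffices to show that the last trace is at most $2\varphi\eta$.

For a part $A$ of $P'_k$, put
$$t=k|A|/n,\qquad p_l=|A\cap V_l|/|A|,\qquad m=\max_lp_l,\qquad q=\sum_lp_l^2 .$$
Then $tm\le1$, $\sum_At=k$ and $\operatorname{tr}\Pi\Pi'=\sum_Atq$. Hence
$$2\eta=\sum_A\big[1+t(1-2q)\big].$$
An edge within $A$ that joins different blocks has an endpoint outside the largest of the sets $A\cap V_l$. The contribution of $A$ to $\operatorname{tr}\Pi'W^{\rm out}$ is therefore at most $\varphi\min\{1,2-2m\}$.

If $m\le1/2$, then $q\le1/2$, and the bracket above is at least 1. If $m>1/2$, then $q\le m^2+(1-m)^2$, and the bracket is at least $1-(2m-1)^2/m\ge2-2m$. Summing over $A$ completes the proof. □

**Proof of Theorem 3.2.** Lemma 4.5 gives a system $P_k$ of $k$ blocks with $h<1/4$. By Lemma 4.4 it satisfies (4.6).

(a) The first estimate is part of (4.6). With $B$ as above, $\|C-B\|\le2\varphi$ in the operator norm. Hence $\varrho(P_k)=\lambda_k(B)\ge\lambda_k-2\varphi$.

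(b) Since $4\varphi\le5.2\,\lambda_{k-1}<\lambda_k$, Lemma 4.6 applies, and $\nu_k=k\varphi=\operatorname{tr}\Pi C$. This trace is at least the sum $\Sigma$ of the $k$ least eigenvalues. By (4.7), $k\varphi\,(1-2\varphi/\lambda_k)\le\Sigma$, which gives the upper bound.

(c) Let $e_i$ be the standard unit vectors. The vectors $(n^{-1/2},x_i^*)$ and the vectors $Ee_i$ have the same Gram matrix, namely $E$. By transitivity,
$$\|Ee_i\|^2=\|\Pi e_i\|^2=k/n,\qquad\langle Ee_i,\Pi e_i\rangle=(1-h)k/n .$$
So the angle between $Ee_i$ and $\Pi e_i$ is less than $\arccos0.95<19^\circ$. The vectors $\Pi e_i$ and $\Pi e_j$ are equal within a block and orthogonal otherwise. The triangle inequality for angles gives (c).

(d) The $k$-variance equals $\operatorname{tr}E(I-\Pi)=kh$. By (b), $\varphi\le1.6\,\Sigma/k$. By (a), $\lambda_k-\varphi\ge0.8\,\lambda_k$. Now (4.6) gives $h\le4\Sigma^2/(k\lambda_k)^2$. □

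**Proof of Corollary 3.3.** (a) The blocks have equal size, so $k$ divides $n$. Let $k<k'$ be two such indices, and let $\Pi'$ be the projection of $P_{k'}$. By transitivity, all nonempty intersections of a block of $P_k$ with a block of $P_{k'}$ have the same size $c$. This size divides $n/k'$.

Suppose that $P_{k'}$ does not refine $P_k$. Then the normalized indicator $f$ of a block of $P_k$ has $\|\Pi'f\|^2=ck'/n\le1/2$. The outer degree of $P_k$ thus satisfies
$$\varphi=f^{\rm T}Cf\ge\tfrac12\varrho(P_{k'})>0.3\,\lambda_{k'} .$$
This contradicts $\varphi\le1.3\,\lambda_k/7$. Hence the systems are nested, and $k$ divides $k'$.

(b) A primitive group has no system of $k$ blocks with $1<k<n$. Furthermore, the blocks of Theorem 3.2 contain edges, and $G$, being connected, has edges between them. No automorphism maps an edge of the first kind to one of the second.

(c) A partition of $\Gamma$ that is invariant under left translations consists of the left cosets of a subgroup $\Gamma_0$. Its outer degree is $\sum_{g\notin\Gamma_0}\mu(g)$. □

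## 5. Infinite groups and the critical ratio

Let $\Gamma$ now be any countable group, and let $\mu$ be a summable symmetric weight function on it. The Laplacian $C$ of the Cayley graph is a bounded operator on the real space $\ell^2(\Gamma)$. It belongs to the algebra of bounded operators that commute with left translations.

The common diagonal entry $\tau(T)$ of such an operator $T$ is a faithful trace on this algebra. For a spectral projection of $C$ it is the *spectral mass* of the corresponding interval. In the finite case $\tau(E)=k/n$, which by Corollary 3.3(c) is $1/|\Gamma_0|$. This conclusion survives for every group, with a larger constant.

**Theorem 5.1.** *Suppose that the spectrum of $C$ avoids $(\lambda,\Lambda)$, where $\lambda\ge0$, $\Lambda>0$ and $\Lambda\ge12\lambda$. Suppose also that the spectral projection $E$ of $[0,\lambda]$ is nonzero. Then $\tau(E)=1/|\Gamma_0|$ for a finite subgroup $\Gamma_0$ of $\Gamma$. In particular, if $\Gamma$ is torsion-free, no such gap separates two points of the spectrum.*

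For torsion-free groups that satisfy the Baum–Connes conjecture, for example amenable ones [7], the spectrum has no gaps at all. Theorem 5.1 concerns only wide gaps, but it needs no hypothesis on the group. The compactness argument of Section 4 is not available here. We use instead a quadratically convergent iteration, in the spirit of the stability theorems of Kazhdan [8] and Kitaev [9].

**Proof.** Put $\tau=\tau(E)>0$ and $\varepsilon:=3\lambda/(\Lambda-\lambda)\le3/11$. The vectors $x_i:=Ee_i/\sqrt\tau$ $(i\in\Gamma)$ have length 1. Since $\sum_jw_{ij}(x_i-x_j)=Cx_i$, they satisfy
$$\Big\|\sum_jw_{ij}(x_i-x_j)\Big\|\le\lambda,\qquad\sum_jw_{ij}\|x_i-x_j\|^2\le2\lambda.\tag{5.1}$$

Define an isometry $J$ from $\ell^2(\Gamma)$ into the square summable $\ell^2(\Gamma)$-valued functions on $\Gamma$ by $(Jf)_i=f_ix_i$. Let $\tilde C$ and $\tilde E$ denote the coordinatewise actions of $C$ and $E$ on these functions. Then
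$$\big((\tilde CJ-JC)f\big)_i=f_i\sum_jw_{ij}(x_i-x_j)-\sum_jw_{ij}(f_i-f_j)(x_i-x_j).$$
By (5.1) and the Cauchy–Schwarz inequality, this function has norm at most $\lambda\|f\|+2\sqrt{\lambda\langle f,Cf\rangle}$. If $f=Ef$, the bound is at most $3\lambda\|f\|$.

Put $Z:=(I-\tilde E)JE$. We have just shown that $\|\tilde CZ-ZC\|\le3\lambda$. Hence
$$\Lambda\|Z\|\le\|\tilde CZ\|\le3\lambda+\lambda\|Z\|,$$
that is, $\|Z\|\le\varepsilon$. The operator $CJ^*-J^*\tilde C$ is given by the same formula as above, with $f$ vector-valued and the products read as inner products. So $Z':=(I-E)J^*\tilde E$ also has norm at most $\varepsilon$.

Consider $K:=J^*\tilde EJ$. Its spectrum lies in $[0,1]$. Its entries are
$$K_{ij}=E_{ij}^2/\tau\ge0,$$
and its row sums are 1. Thus $C':=I-K$ is again the Laplacian of a Cayley graph of $\Gamma$.

The quadratic form of $C'$ is at most $\varepsilon^2\|f\|^2$ on the range of $E$, and at least $(1-\varepsilon^2)\|f\|^2$ on its orthogonal complement. For $\varepsilon^2<t<1-\varepsilon^2$ it follows that
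$$\langle(C'-t)f,(I-2E)f\rangle\ge\min\{t-\varepsilon^2,\,1-\varepsilon^2-t\}\,\|f\|^2 .$$
So the spectrum of $C'$ avoids $(\varepsilon^2,1-\varepsilon^2)$. Let $E'$ be its spectral projection of $[0,\varepsilon^2]$. Then $\|K-E'\|\le\varepsilon^2$. Also
$$\|K-E\|\le\|\tilde EJ-JE\|=\|Z'^*-Z\|=\max\{\|Z\|,\|Z'\|\}\le\varepsilon .$$
Therefore $\|E'-E\|\le\varepsilon+\varepsilon^2<1$. Projections at distance less than 1 are conjugate within the algebra, so $\tau(E')=\tau$.

We may repeat the construction with $C'$. The new value of $\varepsilon$ is
$$\frac{3\varepsilon^2}{1-2\varepsilon^2}\le\frac{99}{103}\,\varepsilon .$$
The successive projections thus converge in norm to a projection $\Pi$ of trace $\tau$, and the successive operators $K$ have the same limit. Hence $\Pi_{ij}=\Pi_{ij}^2/\tau$, and every entry of $\Pi$ is $0$ or $\tau$.

Any two of the vectors $\Pi e_i$ are therefore equal or orthogonal. Their equality is an equivalence relation invariant under left translations, so its classes are the cosets of a subgroup $\Gamma_0$. Finally, $\tau=\sum_j\Pi_{ij}^2=|\Gamma_0|\tau^2$. If $\Gamma$ is torsion-free, this gives $\tau=1$, so $E=I$. □

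We have not determined the best constant in Theorems 2.2 and 3.2. By Example 2.3 it lies between 4 and 7. There are two situations in which the value 4 appears.

The first is a Cayley graph of a finite abelian group. The eigenvalue of a character $\chi$ is $\lambda(\chi)=\frac12\sum_g\mu(g)|1-\chi(g)|^2$, so
$$\sqrt{\lambda(\chi\chi')}\le\sqrt{\lambda(\chi)}+\sqrt{\lambda(\chi')}.$$
If $\lambda_k>4\lambda_{k-1}$, the first $k$ characters therefore form a group, and their common kernel has index $k$.

The second is that of continuous symmetries, where a Lipschitz function of the eigenvectors can be used directly, as in [3].

**Theorem 5.2.** *Let $M$ be a closed connected Riemannian manifold with isometry group $\Gamma$. Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of its Laplacian $\Delta$, and let $F_k$ be the span of the first $k\ge2$ eigenfunctions.*

(a) *If $\lambda_k>4\lambda_{k-1}$, the identity component of $\Gamma$ acts trivially on $F_k$. Hence $\lambda_k\le4\lambda_{k-1}$ for all $k\ge2$ if $M$ is homogeneous.*

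(b) *If $\lambda_k>7\lambda_{k-1}$, then $\Gamma$ permutes an orthonormal basis of $F_k$.*

The circle shows that 4 is best possible in (a). For comparison, the universal inequalities for homogeneous manifolds in [5], which refine [12], give $\lambda_k\le5\lambda_{k-1}+\lambda_1$.

**Proof.** (a) Suppose that a one-parameter subgroup $\sigma_t$ acts nontrivially on $F_k$. In the complexification of $F_k$ choose $f\ne0$ with $f\circ\sigma_t=e^{\mathrm i\omega t}f$ and $\omega>0$ as large as possible. Put $g:=f^2/|f|$, with $g=0$ where $f=0$.

The function $g$ has frequency $2\omega$, so it is orthogonal to $F_k$. The map $z\mapsto z^2/|z|$ preserves the modulus and has Lipschitz constant 2. So the Rayleigh quotient of $g$ is at most $4\lambda_{k-1}$, a contradiction. If $M$ is homogeneous, the identity component is transitive and fixes no nonconstant function.

(b) The group $\Gamma$ is a compact Lie group, so by (a) it acts on $F_k$ through a finite quotient. Choose a finite invariant spanning set $\{f_a\}$ of $F_k$. Partition $M$ according to the integers $\lfloor f_a/\epsilon\rfloor$, discarding the cells of measure zero. The finite quotient permutes the cells.

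Let $H$ be the matrix of the compression of $I-e^{-t\Delta}$ to their normalized indicators. It is invariant and positive semidefinite, and its off-diagonal entries are nonpositive. Fix $t>0$ so small that
$$1-e^{-t\lambda_k}>7(1-e^{-t\lambda_{k-1}}).$$
By the min-max principle, $\lambda_k(H)\ge1-e^{-t\lambda_k}$. As $\epsilon\to0$, the step functions approximate $F_k$. Hence the first $k$ eigenvalues of $H$, and the span of their eigenvectors, converge to those of $I-e^{-t\Delta}$.

For small $\epsilon$ we thus have $r(H)\ge7$, and the range of $E(H)$ has the same character as $F_k$. Apply Lemma 4.5 and conclude as in the proof of Theorem 2.2. □

These two cases suggest that the cycles are extremal.

**Conjecture 5.3.** *The conclusion of Theorem 2.2 holds for every finite connected weighted graph with $\lambda_k>4\lambda_{k-1}$.*

By the proof of Lemma 4.5, it would suffice to replace the conclusion of Lemma 4.2 by $r\le4$.
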